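# Solving Qualitative Possibilistic Mixed-Observable MDPs with Two Cuts of the Belief

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibilistic Mixed-Observable MDPs ($\pi$-MOMDPs) model sequential decisions when uncertainty and preferences are graded on a finite ordinal scale $\mathcal L$. Drougard et al. proved that value iteration returns an optimal stationary policy for the optimistic infinite horizon criterion. With $h$ hidden states, their algorithm handles $\#\mathcal L^h-(\#\mathcal L-1)^h$ beliefs per visible state. This paper removes the scale from the base of the exponential. The same values, and an optimal stationary policy, are computed in time $3^h$ times a polynomial in the size of the model, whatever the scale. The method is an exact max–min linearization of the belief update, whose coordinates involve at most two consecutive cuts of the belief. For the pessimistic criterion, an optimal stationary policy is computed with $2^h$ in place of $3^h$. Finally, the worst-case number of iterations of value iteration is shown to be $3^h$ and $2^h$ respectively, up to polynomial factors, on every scale with at least three levels.

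## 1 INTRODUCTION

A Partially Observable Markov Decision Process (POMDP) describes an agent that acts on a system which it perceives only through noisy observations. In Sabbadin's qualitative possibilistic version ($\pi$-POMDP) [11], transitions, observations and preferences are graded on a finite ordinal scale $\mathcal L$. The agent then has finitely many beliefs, and dynamic programming can be run over all of them.

Drougard, Teichteil-Königsbuch, Farges and Dubois [4] split the state into a visible and a hidden part, which gives the $\pi$-MOMDP model. Their main theorem [4, Theorem 3] states that, in the presence of a "stay" action, a value iteration algorithm computes the optimal optimistic criterion and an optimal stationary policy. With visible state space $\mathcal S_v$ and $h$ hidden states, this algorithm works on

$$\#\mathcal B=\#\mathcal S_v\,\big(\#\mathcal L^h-(\#\mathcal L-1)^h\big)$$

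belief states, and their bound on the number of iterations is $\#\mathcal L\times\#\mathcal B$.

A fine scale is therefore expensive. Take a robot that must find which of twelve objects is its target, and whose designer ranks the reliability of its camera on eleven levels. There are more than $2\cdot10^{12}$ beliefs for each position of the robot. Later work has exploited factored models through decision diagrams [5], proposed anytime algorithms [2], and refined the criteria lexicographically [3]. To our knowledge, the base $\#\mathcal L$ has not been lowered for general models.

The main contribution of this paper is an exact algorithm for the optimistic criterion whose base is $3$ for every scale (Theorem 3). It needs no structural assumption on the model. It replaces the belief space by a graph with at most $2\,\#\mathcal S_v\,\#\mathcal L\,3^h$ nodes, fewer than $5\cdot 10^6$ per position in the example above. The optimal value and an optimal action of any belief are then read from this graph in polynomial time. The same construction bounds the number of iterations of the algorithm of [4] by the number of nodes.

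A second, simpler contribution concerns the pessimistic criterion, for which the optimality of the policy returned by value iteration is left open in [4]. We prove this optimality and give an algorithm of base $2$ (Theorem 4).

Finally, we show that both iteration bounds, and the size of the graph, are optimal up to polynomial factors (Theorem 5). These lower bounds are unconditional. We also show that any algorithm with a smaller base would beat exhaustive search for nondeterministic machines with bounded memory.

## 2 BACKGROUND

The scale $\mathcal L$ is a finite chain with least element $0$, greatest element $1\ne0$ and order reversing bijection $n$. The successor and the predecessor of a level $\ell$ are written $\ell^+$ and $\ell^-$.

### 2.1 Qualitative possibilistic MOMDPs

We use the model of [4]. A state is a pair $(v,s)\in\mathcal S_v\times\mathcal S_h$, where $v$ is visible and $s$ is hidden, and $h=\#\mathcal S_h$. Actions belong to $\mathcal A$ and observations to $\mathcal O_h$. All these sets are finite. The model consists of tables for the transition possibilities $\pi(v',s'\mid v,s,a)$, the observation possibilities $\pi(o\mid v',s',a)$ and the preferences $\mu(v,s)$, all valued in $\mathcal L$. Each possibility distribution has maximum $1$. The case $h=1$ is that of $\pi$-MDPs, and the case $\#\mathcal S_v=1$ is that of $\pi$-POMDPs.

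A *belief state* is a pair $b=(v,\beta)$, where $\beta:\mathcal S_h\to\mathcal L$ has maximum $1$. Its preference is

$$\mu(b)=\min_{s}\max\{\mu(v,s),n(\beta(s))\}.$$

An *event* $x=(a,v',o)$ consists of an action and of what the agent sees after it. We set

$$T_{v,x}(s,s')=\min\{\pi(v',s'\mid v,s,a),\ \pi(o\mid v',s',a)\},$$

$$j(s')=\max_s\min\{\beta(s),T_{v,x}(s,s')\},\qquad m(b,x)=\max_{s'}j(s').$$

The level $m=m(b,x)$ is the possibility of the event. If $m>0$, the next belief state is $bx=(v',\beta')$, where

$$\beta'(s')=\begin{cases}1&\text{if } j(s')=m,\\ j(s')&\text{otherwise.}\end{cases}\tag{1}$$

This is the update of [4, Theorem 2]. It satisfies

$$j(s')=\min\{m,\beta'(s')\}.\tag{2}$$

### 2.2 The infinite horizon criteria

A *policy* $\delta$ chooses, after each history, either an action or the decision to stop. It is *stationary* if its choice depends only on the current belief state. A *trajectory* $\tau$ of $\delta$ from $b$ is a sequence of events of positive possibility that follows the choices of $\delta$ until $\delta$ stops, if it ever does. Its possibility $\Pi(\tau)$ is the minimum of the possibilities of its events. Its preference $M(\tau)$ is that of its last belief state, or $0$ if it is infinite. The optimistic and pessimistic criteria [6, 12] are

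$$u(b,\delta)=\max_\tau\min\{\Pi(\tau),M(\tau)\},\qquad \underline u(b,\delta)=\min_\tau\max\{n(\Pi(\tau)),M(\tau)\}.$$

For a function $f$ from belief states to $\mathcal L$, let

$$H_af(b)=\max_x\min\{m(b,x),f(bx)\},\qquad \underline H_af(b)=\min_x\max\{n(m(b,x)),f(bx)\},$$

where $x$ ranges over the events with action $a$ and $m(b,x)>0$. By backward induction [12], the best values achievable with at most $p$ actions are given by $u_0^*=\underline u_0^*=\mu$ and

$$u^*_{p+1}=\max\{\mu,\ \max_aH_au_p^*\},\qquad \underline u^*_{p+1}=\max\{\mu,\ \max_a\underline H_a\underline u_p^*\}.\tag{3}$$

Both sequences are non-decreasing. We denote their limits by $u^*$ and $\underline u^*$.

No policy exceeds these limits. A positive optimistic value is attained on one finite trajectory. If $\underline u(b,\delta)\ge\lambda>0$, all trajectories with $\Pi(\tau)>n(\lambda)$ are finite. By König's lemma their lengths are bounded by some $p$, so $\underline u_p^*(b)\ge\lambda$.

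In [4], a "stay" action is assumed to leave the belief state unchanged. Stopping then amounts to playing this action forever, and $(u_p^*)$ is exactly the sequence computed by Algorithm 2 of [4]. The results below hold whether or not the model contains such an action.

## 3 The cut graph of a $\pi$-MOMDP

For $\ell>0$, the *cut* of $\beta$ at level $\ell$ is the nonempty set $[\beta]_\ell=\{s:\beta(s)\ge\ell\}$. For $\lambda>0$, put $\theta(\lambda)=n(\lambda)^+$. A level $\gamma$ satisfies $n(\gamma)<\lambda$ if and only if $\gamma\ge\theta(\lambda)$. Hence

$$\mu(b)\ge\lambda\iff \mu(v,s)\ge\lambda\ \text{ for all } s\in[\beta]_{\theta(\lambda)}.\tag{4}$$

It is classical that max–min products can be computed cut by cut [14]; see [8] for automata over finite lattices. This does not suffice here, because the normalization in (1) moves states from low cuts into high ones. The following lemma describes this effect. When $v$ and $x$ are fixed, we write

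$$P_\ell(C)=\{s' : T_{v,x}(s,s')\ge\ell\text{ for some }s\in C\}.$$

**Lemma 1.** *Let $b=(v,\beta)$, let $x$ be an event, and let $\ell>0$. Put $m=m(b,x)$ and $C'=P_\ell([\beta]_\ell)$.*

*(a) $m\ge\ell$ if and only if $C'\ne\emptyset$, and in this case $[\beta']_\ell=C'$.*

*(b) If $m=\ell$, then $[\beta']_k=C'$ for every $k\ge\ell$.*

*Proof.* By definition, $C'=\{s':j(s')\ge\ell\}$, which is nonempty exactly when $m\ge\ell$. The update (1) only raises to $1$ the values equal to $m$. It therefore preserves the cuts of $j$ at levels at most $m$, and leaves no value $\gamma$ with $m\le\gamma<1$. □

Thus the new cut at level $k$ comes from the old cut at level $\min\{k,m\}$. Along a trajectory, the level that matters for a given cut of the final belief can only rise with time. It can leave $\ell$ only at an event of possibility exactly $\ell$. By (a), such an event is recognized from the cuts at levels $\ell$ and $\ell^+$. By (b), all higher cuts are known just after it, even if they were not recorded before. It is therefore enough to record two cuts at a time.

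The *cut graph* implements this observation. It has two kinds of nodes, where $v\in\mathcal S_v$ and $C\subseteq\mathcal S_h$:

- *pair nodes* $(v,\ell,C,D)$, with $0<\ell<1$ and $\emptyset\ne D\subseteq C$;
- *pointed nodes* $\langle v,\ell,C,s\rangle$, with $\ell>0$ and $s\in C$.

We call $\ell$ the *level* of the node. Pointed nodes serve once the level has stopped rising. Their state $s$ traces a path of hidden states, which certifies the possibility of the remaining events.

Let $x=(a,v',o)$ be an event. Put $C'=P_\ell(C)$ and, for a pair node, $D'=P_{\ell^+}(D)\subseteq C'$. The arcs labelled $x$ are the following.

- **(R1)** From $\langle v,\ell,C,s\rangle$, there is an arc of weight $T_{v,x}(s,s')$ to $\langle v',\ell,C',s'\rangle$ for each $s'$ such that $T_{v,x}(s,s')\ge\ell$.
- **(R2)** From $(v,\ell,C,D)$ with $D'\neq\emptyset$, there is an arc of weight $\ell$ to $(v',\ell,C',D')$.
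- **(R3)** From $(v,\ell,C,D)$ with $D'=\emptyset\ne C'$, there is an arc of weight $\ell$ to every node of the form $(v',k,C',C')$ or $\langle v',k,C',s'\rangle$ with $k\ge\ell$.

At a fixed level, refilling the inner set when it becomes empty is the mechanism of the breakpoint construction of Miyano and Hayashi [9]. Rule (R3) also uses these moments to change level.

Let $w_x(q,q')$ be the weight of the arc labelled $x$ from $q$ to $q'$, or $0$ if there is none. The preference $\rho(q)$ of a pair node is $0$, and that of a pointed node is

$$\rho(\langle v,\ell,C,s\rangle)=\min\Big\{n(\ell^-),\ \min_{t\in C}\mu(v,t)\Big\}.$$

A belief state $b=(v,\beta)$ is represented by the coordinates

$$e(b,q)=\begin{cases}\ell&\text{if } q=(v,\ell,[\beta]_\ell,[\beta]_{\ell^+}),\\ \beta(s)&\text{if } q=\langle v,\ell,[\beta]_\ell,s\rangle,\\ 0&\text{otherwise.}\end{cases}$$

We say that $q$ *matches* $b$ if $e(b,q)>0$. In this case $e(b,q)$ is at least the level of $q$. At most $\#\mathcal L\,(h+1)$ nodes match a given belief state.

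The next theorem states that, in these coordinates, the preference and the update are both max–min linear.

**Theorem 1.** *For every belief state $b$, event $x$ and node $q'$,*

$$\max_q\min\{e(b,q),\rho(q)\}=\mu(b),\tag{5}$$

$$\max_q\min\{e(b,q),w_x(q,q')\}=\min\{m(b,x),e(bx,q')\},\tag{6}$$

*where the right-hand side of (6) is read as $0$ if $m(b,x)=0$.*

*Proof.* Let $b=(v,\beta)$ and $m=m(b,x)$.

*Equation (5).* Let $q=\langle v,\ell,[\beta]_\ell,s\rangle$. If $t\in[\beta]_\ell$, then $\mu(v,t)\ge\rho(q)$. If $t\notin[\beta]_\ell$, then $n(\beta(t))\ge n(\ell^-)\ge\rho(q)$. So $\rho(q)\le\mu(b)$, which gives "$\le$".

Conversely, suppose $\lambda=\mu(b)>0$. Take $\ell=\theta(\lambda)$ and $s$ with $\beta(s)=1$. Then $e(b,q)=1$ and $n(\ell^-)=\lambda$, so $\rho(q)=\lambda$ by (4).

*Inequality "$\le$" in (6).* Let $q$ be a node of level $\ell$ that matches $b$ and has an arc labelled $x$ to $q'$. Under each rule $C'\ne\emptyset$, so $m\ge\ell$ and $[\beta']_\ell=C'$ by Lemma 1(a).

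- Under (R1), $q'$ matches $bx$ and $e(bx,q')=\beta'(s')$. By (2),
$$\min\{\beta(s),T_{v,x}(s,s')\}\le j(s')=\min\{m,\beta'(s')\}.$$
- Under (R2), Lemma 1(a) at level $\ell^+$ gives $[\beta']_{\ell^+}=D'$. So $q'$ matches $bx$, and the right-hand side of (6) equals the weight $\ell$ of the arc.
- Under (R3), Lemma 1(a) at level $\ell^+$ gives $m=\ell$. By Lemma 1(b), $q'$ matches $bx$. Its level is at least $\ell$, so the right-hand side of (6) again equals the weight $\ell$.

*Inequality "$\ge$" in (6).* We may assume that $m>0$ and that $q'$ matches $bx$. Let $k$ be the level of $q'$.

Suppose first that $m\le k$ and $m<1$. Take $q=(v,m,[\beta]_m,[\beta]_{m^+})$. For this node, Lemma 1(a) gives $D'=\emptyset\ne C'$. By Lemma 1(b), each set occurring in $q'$ equals $C'$. Rule (R3) thus gives an arc from $q$ to $q'$, and $e(b,q)=w_x(q,q')=m$.

Otherwise $m>k$ or $m=1$. Then $m\ge k$, and $m\ge k^+$ if $k<1$.

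- If $q'$ is a pair node, take $q=(v,k,[\beta]_k,[\beta]_{k^+})$. By Lemma 1(a) at levels $k$ and $k^+$, rule (R2) gives an arc from $q$ to $q'$. We have $e(b,q)=w_x(q,q')=k=e(bx,q')$.
- If $q'=\langle v',k,[\beta']_k,s'\rangle$, then $j(s')\ge k$ by (2). Choose $s$ with $\min\{\beta(s),T_{v,x}(s,s')\}=j(s')$, and take $q=\langle v,k,[\beta]_k,s\rangle$. By Lemma 1(a), rule (R1) gives an arc from $q$ to $q'$. We have $\min\{e(b,q),w_x(q,q')\}=j(s')=\min\{m,e(bx,q')\}$. □

Dynamic programming can now be moved to the cut graph. Let $U_0=\rho$ and

$$U_{p+1}(q)=\max\Big\{\rho(q),\ \max_{x,q'}\min\{w_x(q,q'),U_p(q')\}\Big\}.$$

The number of nodes is

$$N=\#\mathcal S_v\Big((\#\mathcal L-2)(3^h-2^h)+(\#\mathcal L-1)\,h\,2^{h-1}\Big)\le 2\,\#\mathcal S_v\,\#\mathcal L\,3^h .$$

**Theorem 2.** *For every $p\ge0$ and every belief state $b$,*

$$u_p^*(b)=\max_q\min\{e(b,q),U_p(q)\}.\tag{7}$$

*Moreover, $u_p^*=u^*$ for all $p\ge N-1$.*

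*Proof.* For $p=0$, (7) is (5). Assume (7) for $p$. By (6), for each event $x$,

$$\begin{aligned}\min\{m(b,x),u_p^*(bx)\}&=\max_{q'}\min\{m(b,x),e(bx,q'),U_p(q')\}\\&=\max_{q,q'}\min\{e(b,q),w_x(q,q'),U_p(q')\},\end{aligned}$$

all terms being $0$ if $m(b,x)=0$. Taking the maximum over $x$, and then the maximum with (5), gives (7) for $p+1$.

The value $U_p(q)$ is the maximum, over the paths of at most $p$ arcs from $q$, of the minimum of the arc weights and of the preference of the last node. Removing a cycle from a path does not decrease this minimum. Hence $U_p=U_{N-1}$ for $p\ge N-1$, and (7) gives the second claim. □

Such a reduction cannot be obtained just by discarding unreachable beliefs and merging those that predict the same events. Consider hidden states $g,c_1,\dots,c_{h-1}$. Let action $(i,\ell)$ keep each state in place with possibility $1$ and also send $g$ to $c_i$ with possibility $\ell$. Let one observation be entirely possible everywhere, and let another one, $o_i$, have possibility $1$ in $c_i$ and $0$ elsewhere. Starting from $g$, all the $\#\mathcal L^{h-1}$ beliefs with $\beta(g)=1$ are reachable. No two of them predict the same events, since $o_i$ has possibility $\beta(c_i)$ after action $(i,0)$.

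## 4 Solving $\pi$-MOMDPs

Optimal values do not directly give an optimal policy: an action that is greedy with respect to $u^*$ may keep the agent in a cycle [4, Section 4.1]. We first identify safe choices of actions, and then compute them without listing the beliefs.

### 4.1 Stationary policies

The algorithms of [4] change the action of a state only when its value strictly increases. Let the *rank* $\operatorname{rk}(b)$ be the least $p$ such that $u_p^*(b)=u^*(b)$. We call a stationary policy *rank-greedy* if it stops when $\operatorname{rk}(b)=0$, and otherwise plays an action $a$ such that

$$H_au^*_{\operatorname{rk}(b)-1}(b)\ge u^*(b).$$

Such an action exists by (3). These are the policies that the algorithms of [4] can return, depending on how ties are broken. The pessimistic notions are defined in the same way from $\underline u_p^*$ and $\underline H_a$.

The optimistic half of the next lemma is the policy statement of [4, Theorem 3]. The pessimistic half is the question raised in the conclusion of [4]. Both follow from the ranking argument used for reachability games.

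**Lemma 2.** *For either criterion, every rank-greedy policy is optimal from every belief state.*

*Proof.* Let $f_p$ be the sequence (3) of the chosen criterion and $f$ its limit. Write $b'\prec b$ if $f(b')>f(b)$, or if $f(b')=f(b)$ and $\operatorname{rk}(b')<\operatorname{rk}(b)$. This is a strict order on a finite set. We show by induction along it that a rank-greedy policy $\delta$ has value at least $\lambda=f(b)$ from $b$.

If $\operatorname{rk}(b)=0$, the policy stops and obtains $\mu(b)=\lambda$. Otherwise, let $a=\delta(b)$, and call $b'$ *good* if $f_{\operatorname{rk}(b)-1}(b')\ge\lambda$. Every good $b'$ satisfies $b'\prec b$, so $\delta$ has value at least $f(b')\ge\lambda$ from $b'$.

In the optimistic case, some event $x$ with action $a$ has $m(b,x)\ge\lambda$ and leads to a good belief state. Hence $u(b,\delta)=H_a[u(\cdot,\delta)](b)\ge\lambda$.

In the pessimistic case, each event $x$ with action $a$ has $n(m(b,x))\ge\lambda$ or leads to a good belief state. Hence $\underline u(b,\delta)=\underline H_a[\underline u(\cdot,\delta)](b)\ge\lambda$. □

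### 4.2 The optimistic case

Computing $U_0,U_1,\dots$ by successive sweeps could take time quadratic in $N$. Algorithm 1 uses one breadth-first search per level instead.

---

**Algorithm 1:** Optimistic $\pi$-MOMDP solver

*Preprocessing*

1. Build the cut graph.
2. For each $\lambda>0$, run a backward breadth-first search from $\{q:\rho(q)\ge\lambda\}$ along the arcs of weight at least $\lambda$. For each node $q$, store its distance $d_\lambda(q)\in\mathbb N\cup\{\infty\}$ to this set. If $0<d_\lambda(q)<\infty$, also store the action $a_\lambda(q)$ of the first arc of a shortest path.

*Value and decision in a belief state $b$*

3. For each $\lambda>0$, compute $d_\lambda(b)=\min\{d_\lambda(q):e(b,q)\ge\lambda\}$.
4. Let $\lambda^*$ be the largest $\lambda$ with $d_\lambda(b)<\infty$, or $0$ if there is none.
5. If $\lambda^*=\mu(b)$, return $\lambda^*$ and "stop". Otherwise return $\lambda^*$ and $a_{\lambda^*}(q)$, where $q$ is the first node, in a fixed order, that attains the minimum defining $d_{\lambda^*}(b)$.

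---

**Theorem 3 (main theorem).** *For every $\pi$-MOMDP, Algorithm 1 returns the optimal optimistic value $u^*(b)$ of each belief state, and its decisions form an optimal stationary policy. The preprocessing takes*

$$O\big(3^h\,h^2\,\#\mathcal L^3\,\#\mathcal S_v^2\,\#\mathcal A\,\#\mathcal O_h\big)$$

*operations. Each decision then takes a number of operations polynomial in $h$ and $\#\mathcal L$.*

*Proof.* For $\lambda>0$, we have $U_p(q)\ge\lambda$ if and only if $d_\lambda(q)\le p$. By (7),

$$u_p^*(b)\ge\lambda\iff d_\lambda(b)\le p.\tag{8}$$

Hence $\lambda^*=u^*(b)$, and the algorithm stops exactly when $\operatorname{rk}(b)=0$.

Otherwise $\lambda^*>0$ and $\operatorname{rk}(b)=d_{\lambda^*}(b)\ge1$. Let $q$ be the node chosen in step 5, and let the arc that defines $a_{\lambda^*}(q)$ have label $x$ and end $q'$. Both $e(b,q)$ and $w_x(q,q')$ are at least $\lambda^*$. By (6), so are $m(b,x)$ and $e(bx,q')$. Since $d_{\lambda^*}(q')=\operatorname{rk}(b)-1$, (8) gives $u^*_{\operatorname{rk}(b)-1}(bx)\ge\lambda^*$. The policy is therefore rank-greedy, and it is optimal by Lemma 2.

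There are $N\,\#\mathcal A\,\#\mathcal S_v\,\#\mathcal O_h$ pairs of a node and an event. Each gives at most $\#\mathcal L\,(h+1)$ arcs, which are computed in $O(\#\mathcal L\,h^2)$ operations. Each of the $\#\mathcal L-1$ searches is linear in the size of the graph. This gives the preprocessing bound. Steps 3 to 5 only consult the nodes that match $b$. □

By (8), the same tables give the optimal value for every finite horizon.

### 4.3 The pessimistic case

Sabbadin [11] gave a pessimistic value iteration algorithm over all beliefs, and suggested viewing the problem as a game against Nature. For a fixed target value, this game reduces to the subset construction for games of incomplete information [10]. One cut suffices, because the criterion ignores the events whose possibility is low enough to disturb that cut.

Fix $\lambda>0$ and put $\theta=\theta(\lambda)$. We consider the pairs $(v,C)$ with $\emptyset\neq C\subseteq\mathcal S_h$. Let $R_0^\lambda$ be the set of pairs such that $\mu(v,s)\ge\lambda$ for all $s\in C$. Let $R_{p+1}^\lambda$ consist of $R_0^\lambda$ and of the pairs for which some action $a$ satisfies

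$$P_\theta(C)=\emptyset\ \text{ or }\ (v',P_\theta(C))\in R_p^\lambda\qquad\text{for every event } x=(a,v',o).\tag{9}$$

**Theorem 4.** *For every $b=(v,\beta)$, $\lambda>0$ and $p\ge0$,*

$$\underline u_p^*(b)\ge\lambda\iff(v,[\beta]_{\theta(\lambda)})\in R_p^\lambda .$$

*Consequently $\underline u_p^*=\underline u^*$ for $p\ge\#\mathcal S_v\,2^h$. After a preprocessing in time $2^h$ times a polynomial in the size of the model, the value $\underline u^*(b)$ and the decision of an optimal stationary policy are obtained in polynomial time for any $b$.*

*Proof.* For $p=0$, the equivalence is (4). Assume it for $p$, and let $C=[\beta]_\theta$. By Lemma 1(a), $n(m(b,x))\ge\lambda$ if and only if $P_\theta(C)=\emptyset$, and otherwise $[\beta']_\theta=P_\theta(C)$. So $\underline H_a\underline u_p^*(b)\ge\lambda$ is equivalent to (9), which completes the induction.

The sets $R_p^\lambda$ increase with $p$, and they are constant once two consecutive ones are equal. They contain fewer than $\#\mathcal S_v\,2^h$ pairs, which gives the bound on $p$.

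To compute them, keep for each $(v,C,a)$ the number of events that still violate (9), and propagate backwards from $R_0^\lambda$, layer by layer. Each combination of a pair and an event is handled a constant number of times per level $\lambda$. For each pair, store the layer in which it enters and the action that makes it enter.

Given $b$, the value $\underline u^*(b)$ is the largest $\lambda$ for which $(v,[\beta]_{\theta(\lambda)})$ has entered, or $0$ if there is none. Stop if this value equals $\mu(b)$, and otherwise play the action stored for this $\lambda$ and this pair. By the first paragraph, this policy is rank-greedy, so Lemma 2 applies. □

## 5 Worst-case results

One may ask whether the second cut is really needed in the optimistic case. It is, as soon as the scale has three levels. Fix a scale and a criterion. Let $r=3$ if the criterion is optimistic and $\#\mathcal L\ge3$, and let $r=2$ otherwise.

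**Theorem 5.**

*(i) For infinitely many $h$, there is a $\pi$-POMDP with $h$ states, $O(h^2)$ actions including a "stay" action, and at most two observations, with the following property. The optimal value of its initial belief is positive, but the value is $0$ for every horizon below $r^h/h^{O(1)}$.*

*(ii) Suppose that, for some $\varepsilon>0$, one can decide whether the optimal value of the initial belief of a $\pi$-POMDP is positive in time $(r-\varepsilon)^h$ times a polynomial in the size of the model. Then, for some $\varepsilon'>0$, acceptance by nondeterministic machines with $\nu$ bits of memory can be decided in time $(2-\varepsilon')^\nu$ times a polynomial in the size of the machine. The same follows for satisfiability of CNF formulas with $\nu$ variables and clauses of unrestricted width.*

*Proof.* See Appendix A, where the machines are defined. □

Part (i) shows that the iteration bounds of Theorems 2 and 4 are tight in $h$ up to polynomial factors. It also shows that the size of the cut graph is optimal in the same sense. Indeed, if (7) holds for some weighted graph with $N'$ nodes and some coordinates $e$, then $(u_p^*)$ is constant from $p=N'-1$ on. For the models of (i), this forces $N'\ge3^h/h^{O(1)}$ when $\#\mathcal L\ge3$.

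Part (ii) is a reduction, and gives no unconditional bound on running time. Its conclusion concerns unrestricted clause width. The recently announced refutations of the Exponential Time Hypothesis concern bounded width, and are not known to provide such an algorithm [7].

## 6 Conclusion and perspectives

Optimal values and optimal stationary policies of $\pi$-MOMDPs can be computed with a cost that is polynomial in the size of the scale. The exponential factor is $3^h$ for the optimistic criterion and $2^h$ for the pessimistic one. On scales with at least three levels, these factors also give the worst-case number of iterations of value iteration, up to polynomial factors.

These are worst-case results, and we have run no experiments. In the optimistic case, the gain over [4] appears when the scale has at least four levels and $h$ is large enough. There is none for the two hidden states of the target recognition problem of [4].

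Two questions remain. The first is whether the cut graph can be combined efficiently with the decision diagrams of [5]. The second concerns criteria that also evaluate intermediate beliefs. Our optimistic construction forgets the high cuts until the next change of level, so it does not cover them.

## A Proof of Theorem 5

This appendix shows that a belief can store one digit in base $r$ per hidden state, and that the optimal value can check a computation on these digits.

An *$r$-ary machine* has $k\geq1$ cells holding digits in $\{0,\dots,r-1\}$, a finite set $Z$ of control states, and a list of instructions $(z,i,d,d',z')$. Such an instruction applies when the control state is $z$ and cell $i$ holds $d$. It writes $d'$ in this cell and moves to $z'$. Several instructions may apply at once. An *accepting run* goes from a control state $z_{\rm in}$ with all cells zero to a control state $z_{\rm fin}$ with all cells zero. A machine with $\nu$ bits of memory is a binary machine with $\nu$ cells.

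Storing data in a set of automaton states and recording errors in an absorbing state is a standard device. Balun, Masopust and Osička [1] use it, with two states per bit, to reduce satisfiability to universality of nondeterministic automata. Here each digit uses a single state, so a test can only check an upper bound on the digit. We recover exact tests with a checksum, in the spirit of the budgets used for lossy counter machines [13].

**States.** Digits are represented by levels. For $r=2$, let $\bar 0=0$ and $\bar 1=1$. For $r=3$, fix a level $0<\alpha<1$ and let $\bar0=0$, $\bar1=\alpha$, $\bar2=1$. The hidden states include an anchor $g$, cells $c_1,\dots,c_k$, two alarms $y_0,y_1$, and $2t$ tags, where $t=\lceil\log_2((2k+1)\#Z)\rceil$.

Since $\binom{2t}{t}\ge2^t$, we can give each pair $(z,\sigma)\in Z\times\{0,\dots,2k\}$ its own set $K(z,\sigma)$ of $t$ tags, called its *code*. No code contains another. The initial belief is $1$ on $\{g\}\cup K(z_{\rm in},0)$ and $0$ elsewhere.

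**Instruction actions.** There is one action for each instruction $(z,i,d,d',z')$ and each $\sigma$ such that both $\sigma$ and $\sigma'=\sigma-d+d'$ lie in $\{0,\dots,2k\}$. We first give its matrix $T$; Lemma 4 realizes these matrices in a normalized model. The entries are $0$, except for the following:

- $T(s,s)=1$ for $s\in\{g,y_0,y_1\}$ and for each cell $s\ne c_i$;
- $T(g,c_i)=\overline{d'}$, and $T(g,s)=1$ for $s\in K(z',\sigma')$;
- $T(s,y_0)=1$ for each tag $s\notin K(z,\sigma)$;
- $T(c_i,y_0)=1$ if $d=0$;
- $T(c_i,y_1)=1$ if $r=3$ and $d=1$.

A *working belief* is one obtained from the initial belief by applying these matrices. It is *clean* if $\beta(y_0)=0$ and $\beta(y_1)<1$. It is *accepting* if it is clean, is $0$ on all cells, and is $0$ on all tags outside $K(z_{\rm fin},0)$.

**Lemma 3.** *An accepting belief can be reached by $p$ instruction actions if and only if the machine has an accepting run of length $p$.*

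*Proof.* The anchor always has degree $1$, so each update has $m=1$ and $\beta'=j$. By induction, a working belief is the indicator of one code on the tags, and represents one digit on each cell. An action sets the code to $K(z',\sigma')$, sets cell $i$ to $d'$, and keeps the other cells.

The degrees of the alarms never decrease. An action keeps a clean belief clean if and only if the current code is $K(z,\sigma)$ and the digit $d_0$ actually held in cell $i$ satisfies $d_0\le d$. Indeed, a wrong code raises $y_0$ to $1$. For $d=0$, any positive digit makes $y_0$ positive. For $r=3$ and $d=1$, only the digit $2$ raises $y_1$ to $1$. For $d=r-1$, there is no constraint on the digit.

An accepting run therefore yields an accepting belief, by taking $\sigma$ equal to the current sum of the digits at each step.

Conversely, consider actions that lead to an accepting belief. All intermediate beliefs are clean. Let $\Sigma$ be the sum of the digits and $\sigma$ the second component of the pair coded by the tags. Each action increases $\Sigma-\sigma$ by $(d'-d_0)-(d'-d)=d-d_0\ge0$. This difference is $0$ both at the start and at the end. Hence $d_0=d$ at each step, and the instructions form an accepting run. □

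It remains to make the criterion recognize accepting beliefs. For $r=3$, the two alarms must be tested at two different levels. This is where the normalization in (1) is used.

**Lemma 4.** *From an $r$-ary machine with $k$ cells and $I$ instructions, one can build in polynomial time a $\pi$-POMDP with $k+2t+O(1)$ states, at most $(2k+1)I+3$ actions including a "stay" action, and at most two observations. Its optimal value is positive if and only if the machine has an accepting run. If its value for horizon $p$ is positive, there is an accepting run of length at most $p$.*

*Proof.* In both cases below, we add a "stay" action that keeps every state in place and always produces the same observation. It changes no belief, so we ignore it.

*Case $r=2$.* Use a single observation. Normalize the matrices by setting $T(s,g)=1$ for all $s$, and take them as transition possibilities. This does not change the working beliefs. Let $\mu$ be $1$ on $\{g\}\cup K(z_{\rm fin},0)$ and $0$ elsewhere. Every event has possibility $1$, so the two criteria coincide. A working belief has preference $1$ if it is accepting and $0$ otherwise. Lemma 3 concludes.

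*Case $r=3$.* Add the states $g',y_0',y_1',\mathit{win},\mathit{lose}$ and $\bot$. Let $\mu$ be $1$ on $\mathit{win}$ and $0$ elsewhere. Add two actions whose nonzero entries are:

- *test*: $T(g,g')=\alpha$, $T(y_1,y_1')=1$, and $T(s,y_0')=\alpha$ when $s$ is $y_0$, a cell, or a tag outside $K(z_{\rm fin},0)$;
- *commit*: $T(g',\mathit{win})=1$, $T(g',\mathit{lose})=\alpha$, and $T(y_0',\mathit{lose})=1$.

The transition possibilities of each action other than "stay" are the entries of its matrix, together with a transition of possibility $1$ from every state to $\bot$. Under these actions, $\bot$ produces only the observation *fail*, and all other states produce only *ok*. The model is thus normalized. After *fail*, the belief is concentrated on $\bot$ forever and has preference $0$. The events with observation *ok* have exactly the matrices $T$, so we only consider these events.

A belief has positive preference if and only if its cut at level $1$ is $\{\mathit{win}\}$. From a working belief, *commit* with observation *ok* is impossible. After *test*, only *commit* can be followed by *ok*, and after *commit* no action can. So a trajectory of positive value consists of instruction actions, then *test*, then *commit*. Let $\beta$ be the working belief before *test*. Its values lie in $\{0,\alpha,1\}$.

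- If $\beta(y_1)=1$, then *test* has possibility $1$. It gives degree $\alpha$ to $g'$ and degree at most $\alpha$ to $y_0'$. Then *commit* gives $j(\mathit{win})=j(\mathit{lose})=\alpha$, and (1) raises both to $1$. The final preference is $0$.
- If $\beta(y_1)\le\alpha$, then *test* has possibility $\alpha$, and (1) raises $g'$ to $1$. The degree of $y_0'$ becomes $0$ if $\beta$ is accepting, and $1$ otherwise. Then *commit* has possibility $1$ and gives degree $1$ to $\mathit{win}$. The degree of $\mathit{lose}$ is $\alpha$ if $\beta$ is accepting, and $1$ otherwise.

The value of the trajectory is therefore $\min\{\alpha,n(\alpha)\}>0$ if $\beta$ is accepting, and $0$ otherwise. Lemma 3 concludes. □

*Proof of Theorem 5(i).* Take control states $z_1=z_{\rm in},z_2,\dots,z_{k+1}=z_{\rm fin}$. For $1\le i\le k$, take the instructions

$$(z_i,i,d,d+1,z_1)\ \text{ for } d<r-1,\qquad (z_i,i,r-1,0,z_{i+1}).$$

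This deterministic machine is a counter in base $r$. It accepts when it overflows, after at least $r^k$ steps. Lemma 4 gives a model with $h=k+O(\log k)$ states and $O(k^2)$ actions. Its optimal value is positive, and its value is $0$ for all horizons below $r^k\ge r^h/h^{O(1)}$. □

*Proof of Theorem 5(ii).* We may assume $\varepsilon<1$. The factor $(r-\varepsilon)^{2t+O(1)}$ is polynomial in $k$ and $\#Z$. By Lemma 4, acceptance by an $r$-ary machine with $k$ cells is then decidable in time $(r-\varepsilon)^k$ times a polynomial. For $r=2$, this is the claim about machines.

For $r=3$, choose positive integers $\kappa,\eta$ such that $(3-\varepsilon)^\kappa<2^\eta\le3^\kappa$. They exist because $(3/(3-\varepsilon))^\kappa>2$ for large $\kappa$. Fix an injection of $\{0,1\}^\eta$ into $\{0,1,2\}^\kappa$ that maps zero to zero. Split the $\nu$ cells of a binary machine into blocks of $\eta$ bits, and store each block in $\kappa$ ternary cells. For each binary instruction and each content of its block to which it applies, create a chain of $\kappa$ ternary instructions, through new control states, that checks and rewrites the digits of this block.

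The resulting ternary machine has an accepting run if and only if the binary one does. Its size is larger by a constant factor, and it has $k=\kappa\lceil\nu/\eta\rceil$ cells. Hence $(3-\varepsilon)^k=O((2-\varepsilon')^\nu)$, where $2-\varepsilon'=(3-\varepsilon)^{\kappa/\eta}<2$.

Finally, a CNF formula with $\nu$ variables is satisfiable if and only if the following binary machine, of polynomial size, has an accepting run. It writes arbitrary bits in its $\nu$ cells, checks one nondeterministically chosen literal in each clause, and erases the cells. □
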